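\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\name}{name}
\DeclareMathOperator{\age}{age}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\far}{far}
\DeclareMathOperator{\debt}{debt}
\DeclareMathOperator{\Rep}{Rep}
\newcommand{\tfar}{\widetilde{\far}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\zero}{\mathbf{0}}

\title{A superlinear lower bound for local sample compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample compression conjecture asks for a compression scheme of size $O(d)$ for every concept class of VC dimension $d$. The linear scheme for extremal classes and the recent near-quadratic scheme for general classes both have a \emph{local} guarantee: $d$ may be replaced by the VC dimension of the class restricted to the sample that is being compressed. We show that the conjecture is false in this local form. On samples of local VC dimension at most $d$, a scheme can be forced to keep $\Omega(d^{7/6}/\log^3 d)$ examples. The bound holds for arbitrary reconstruction maps, proper or not and stable or not, and for any amount of side information fixed in advance. We also construct a class of ordinary VC dimension at most $d$ on which the method of cell representatives, which underlies the near-quadratic scheme, needs this many examples for every ordering of the concepts. The original conjecture remains open, but a proof of it will have to use the bound on the VC dimension outside the sample.
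\end{abstract}

\section{Introduction}

A sample compression scheme \citep{LW} keeps a few examples of a labeled sample, in such a way that a hypothesis consistent with the whole sample can be reconstructed from them. Keeping few examples guarantees generalization. So does a small Vapnik--Chervonenkis (VC) dimension, and \citet{FW} conjectured that the two explanations are equivalent up to a constant factor: a class of VC dimension $d$ should have a scheme of size $O(d)$.

When a class $C$ is learned from a distribution on a set $S$, only the restriction $C|S$ matters. It is natural to expect the same of compression. Call $\VCdim(C|\dom(s))$ the \emph{local dimension} of a sample $s$. The \emph{local form} of the conjecture says that every finite class has a scheme which compresses each sample to a number of examples linear in its local dimension. We allow any amount of side information that is bounded in terms of that dimension. There are two reasons to study this form.
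\begin{itemize}
\item It is the form in which the basic positive results hold, as we explain below.
\item It is what one obtains from any argument that applies the Sauer--Shelah lemma, $\varepsilon$-nets, one-inclusion graphs or packing bounds only to subsets of the sample.
\end{itemize}
In this paper we refute the local form by a polynomial factor.

\subsection*{Previous work}

\citet{FW} gave schemes of size $d$ for maximum classes. \citet{MW} extended them to extremal classes, and \citet{CKP} to complexes of oriented matroids. The scheme of Moran and Warmuth compresses $s$ to the dimension set of a maximal cube of $C|\dom(s)$, so it keeps no more examples than the local dimension of $s$. General classes cannot be handled by embedding them into extremal classes, since this may increase the dimension exponentially \citep{CCHMY}.

For general classes, boosting compresses samples of size $m$ to $O(d\log m)$ examples \citep{Freund}, and \citet{MY} obtained the bound $2^{O(d)}$. Recently \citet{Cai} reduced this to $O(d^2\log^2 d)$. They fix an arbitrary linear order on $C$. A set $W$ of sample points cuts $C$ into cells, and the first concept of each cell is its \emph{representative}. They find a set $W$ of size $O(d^2\log^2d)$ for which a weighted majority of the representatives is consistent with the sample. This bound is also local: apply their result to $C|\dom(s)$, ordered by first occurrence in $C$. The logarithmic factors have since been removed by Y.~Huang, by W.~Huang and Lu, and by Li (see the account in \citealp{HSproper}). For a domain of $n$ points, \citet{ZRL} obtain size $O(d\log\log n)$.

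The superlinear lower bounds that we know of restrict the scheme or change the notion of a concept. Proper schemes can require exponential size \citep{HSproper}, and stable schemes can require at least quadratic size \citep{HSstable}. The samples used in these two proofs have linear compressions once the restriction is dropped. Partial concept classes \citep{AHHM} and multiclass classes \citep{Pabbaraju} may be learnable and have no scheme of bounded size.

\subsection*{Our results}

Our main result concerns the class $P_N$ of \emph{coordinate projections}. Its domain is $\{0,1\}^N$, and its concepts are the $N$ maps $v\mapsto v_i$.

\begin{theorem}\label{thm:local}
There is a constant $\beta>0$ such that for every sufficiently large $d$ there is an $m$ with the following property. For every finite set $I$ there is an $N$ such that every compression scheme for $P_N$ with side information in $I$ keeps more than
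\[
\beta\, d^{7/6}/\log^3 d
\]
examples of some sample $s$ with $|\dom(s)|\le m$ and $\VCdim(P_N|\dom(s))\le d$.
\end{theorem}

Nothing is assumed about the reconstruction map. Since $m$ is chosen before $I$, the amount of side information may be any function of the local dimension and the sample size. Together with the result of \citet{Cai}, the theorem shows that the optimal exponent for local compression lies between $7/6$ and $2$.

Theorem~\ref{thm:local} is not a counterexample to the original conjecture, because $\VCdim(P_N)=\lfloor\log N\rfloor$ is much larger than $d$. Our second result is about the ordinary VC dimension. It shows that representatives cannot give linear compression, however the order is chosen and however their predictions are combined.

\begin{theorem}\label{thm:orders}
There is a constant $\beta>0$ such that for every sufficiently large $d$ there is a finite class $C$ with $\VCdim(C)\le d$ and the following property. For every linear order on $C$ there is a sample $s$ of $C$ such that, for every $W\subseteq\dom(s)$ with $|W|\le \beta\, d^{7/6}/\log^3 d$, no Boolean combination of the representatives of $W$ is consistent with~$s$.
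\end{theorem}

The first concept consistent with a subsample of $s|W$ is a representative of $W$. Hence Theorem~\ref{thm:orders} also applies to every method that aggregates the outputs of a learner which returns the first consistent concept.

Both theorems come from one construction: an ordered class in which the representatives of any $k$ points make a common mistake, although the VC dimension is only about $k^{6/7}$.

The proofs use several known tools. These are Maurey's sampling argument \citep{Pisier}, the dual Ramsey theorem of \citet{GR}, and the random ordering argument of \citet{NR}. Ramsey theory was used to simplify an arbitrary learner by \citet{ALMM}. Our construction also needs a digraph without short cycles in which any $k$ vertices have a common successor. The existence of such digraphs was shown by \citet{AHLNVW}; we give a direct construction with the properties that we need.

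\subsection*{Organization}

Section~\ref{sec:prelim} contains definitions and states the properties of the construction. Section~\ref{sec:construction} gives the construction. In Section~\ref{sec:lower} we deduce Theorems~\ref{thm:local} and~\ref{thm:orders}, and in Section~\ref{sec:discussion} we discuss what remains open.

\section{Ordered classes}\label{sec:prelim}

\subsection{Preliminaries}

Logarithms are to base $2$. We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$.

\paragraph{Concepts, restrictions and samples.}
A concept class $C$ is a set of maps from a finite domain $\dom(C)$ to $\{0,1\}$. For $W\subseteq\dom(C)$, the restriction of a concept $c$ to $W$ is $c|W$, and $C|W=\{c|W:c\in C\}$. The set $W$ is shattered if $C|W$ has $2^{|W|}$ elements, and $\VCdim(C)$ is the largest size of a shattered set. A sample of $C$ is a restriction of one of its concepts. The examples of a sample $s$ are the pairs $(x,s(x))$ with $x\in\dom(s)$.

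\paragraph{Compression schemes.}
Let $I$ be a finite set. A compression scheme for $C$ with side information in $I$ is given by a reconstruction map $\rho$. This map takes a finite sequence of labeled points and an element of $I$, and returns a map $\dom(C)\to\{0,1\}$. For each sample $s$ of $C$, the scheme selects a sequence of examples of $s$ and an element of $I$ on which $\rho$ returns an extension of $s$. We say that it \emph{keeps} the selected examples. Schemes that use unordered or unlabeled subsamples are special cases.

\paragraph{Cells and representatives.}
An ordered class is a class with a linear order on its concepts. Two concepts are in the same \emph{cell} of $W$ if they agree on $W$. The first concept in a cell is a \emph{representative} of $W$, and $\Rep(W)$ is the set of all representatives. If $W\subseteq W'$ then $\Rep(W)\subseteq\Rep(W')$.

\subsection{Representatives with a common mistake}

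In the following theorem, think of the zero concept $\zero$ as the target, so that the value $1$ is a mistake.

\begin{theorem}\label{thm:gadget}
Let $g$ be a sufficiently large integer and let $k=g^7\lceil\log g\rceil^4$. There are a finite ordered class $H$ with $\zero\in H$ and an integer $\Delta=O(g^6\log^6 g)$ such that every $W\subseteq\dom(H)$ with $|W|\le k$ satisfies the following.
\begin{enumerate}
\item The restriction $H|W$ has at most $2^\Delta$ elements.
\item There is a point $x\in\dom(H)$ such that $h(x)=1$ for all $h\in\Rep(W)$.
\end{enumerate}
\end{theorem}

The two properties pull in opposite directions. If $x$ splits many cells of $W$, then the number of cells grows too fast. If $x$ is a mistake on whole cells, then repeating the operation $W\mapsto x$ tends to produce larger and larger sets of mistaken concepts. In a finite class this growth has to stop before it reaches the target.

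\section{The construction}\label{sec:construction}

In this section we prove Theorem~\ref{thm:gadget}. Throughout, $g$ is sufficiently large and
\[
k=g^7\lceil\log g\rceil^4,\qquad \ell=720g,\qquad A=\lceil \ell\log \ell\rceil,\qquad A_0=\lceil\log(16g^2)\rceil .
\]

Here is the plan. Points are essentially family trees, and any $k$ trees have a common child. A concept places weights on a few possible ancestors, and it errs at a tree when the weight on the ancestors of that tree exceeds a threshold. Heavier concepts come earlier in the order. So we must show that a concept which is correct at the child can gain weight without changing its values at the parents. Gaining weight may push some parents over their thresholds. We allow such exceptions, but each one must be paid for by weight on the exceptional tree itself. Too many exceptions then force a mistake at the child. Random thresholds ensure that few parents are close to their thresholds, and this keeps both the exceptions and the weights sparse.

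\subsection{Trees, names and ages}

Let $V$ be the number of vertices of the complete $k$-ary tree of depth $3A$, in which the children of each vertex are ordered. By a \emph{tree} we mean a labeling of these vertices by elements of $[V]$ such that the label of the root occurs at no other vertex. The set of trees is $\cT$, and $|\cT|\le V^V$.

A \emph{name} is a labeling of the complete $k$-ary tree of depth $2A$ by elements of $[V]$. A vertex at depth at most $A$ in a tree $t$ \emph{carries} the name formed by this vertex and the $2A$ levels below it. The name carried by the root is $\name(t)$. For a name $a$, let $\age_t(a)$ be the least $j\in\{1,\dots,A-1\}$ such that a vertex of $t$ at depth $j$ carries $a$. If there is no such $j$, put $\age_t(a)=A$. For $j<A$, at most $k^{j+1}$ names have age at most $j$ in $t$.

A \emph{family} is a nonempty set of at most $k$ trees. For each family $U$ we fix a \emph{child} $F=F(U)$ as follows. Delete the last level of each tree in $U$. Attach all the resulting trees to a new root, with repetitions if $|U|<k$. Give the new root a label that is not used elsewhere. Then $F\in\cT\setminus U$. The names of age $1$ in $F$ are exactly the names of the trees in $U$, and
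\begin{equation}\label{eq:age}
\age_F(a)\le \age_t(a)+1\qquad\text{for every $t\in U$ and every name $a$.}
\end{equation}

The ancestor relation has no short cycles. We use this in the following form.

\begin{lemma}\label{lem:perron}
For every nonempty $Z\subseteq\cT$ there are positive numbers $(z_t)_{t\in Z}$ such that
\[
\sum_{p\in Z}2^{-\age_t(\name(p))}z_p\le \frac{6|Z|}{\ell}\,z_t\qquad\text{for all }t\in Z.
\]
\end{lemma}

\begin{proof}
Define the cost of a walk $t_0,t_1,\dots,t_r$ in $Z$ to be $j_1+\dots+j_r$, where $j_i=\age_{t_{i-1}}(\name(t_i))$. Suppose that $r\ge1$, that every $j_i$ is less than $A$, and that the cost is less than $2A$. We claim that the root label of $t_r$ occurs in $t_i$ at depth $j_{i+1}+\dots+j_r$. This follows by downward induction on $i$: an occurrence at depth less than $2A$ lies within $\name(t_i)$, which is carried by a vertex of $t_{i-1}$ at depth $j_i$. Taking $i=0$ shows that $t_r\ne t_0$.

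Fix $t_0$, and call a walk $t_0,t_1,\dots,t_\ell$ \emph{cheap} if its cost is less than $A$. By the previous paragraph, the trees on a cheap walk are distinct. Also, a cheap walk is determined by the set $\{t_1,\dots,t_\ell\}$. Indeed, if two cheap walks visited some pair of trees in opposite orders, then joining two of their segments would give a closed walk of the kind just excluded. So there are at most $|Z|^\ell/\ell!$ cheap walks from $t_0$.

Let $Q$ be the $Z\times Z$ matrix with entries $Q_{tp}=2^{-\age_t(\name(p))}$. Every row sum of $Q^\ell$ is at most
\[
|Z|^\ell/\ell!+|Z|^\ell2^{-A}\le 2|Z|^\ell/\ell! .
\]
Hence the spectral radius of $Q$ is at most $2e|Z|/\ell\le6|Z|/\ell$. The entries of $Q$ are positive, so the Perron--Frobenius theorem gives a positive eigenvector $z$ for this eigenvalue.
\end{proof}

\subsection{Weights and thresholds}

A \emph{weighting} is a function $w$ from names to $[0,\infty)$. Its \emph{mass} is $|w|=\sum_a w(a)$. Each tree $t$ defines two linear functions of $w$:
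\[
\near_t(w)=\sum_{a:\ \age_t(a)=1}w(a),\qquad\qquad
\far_t(w)=g^{-2}\sum_a 2^{-\age_t(a)}\,w(a).
\]
All their coefficients lie in $[0,1]$, and those of $\far_t$ are positive. Note that
\begin{equation}\label{eq:mass}
\far_F(w)\le4\quad\Longrightarrow\quad |w|\le 4g^22^A\quad\text{and}\quad\sum_{a:\ \age_F(a)\le2}w(a)\le16g^2 .
\end{equation}

A \emph{table} assigns to each tree $t$ two thresholds $\theta_t,\varphi_t\in[1,2]$. Given a table and a family $U$, define
\begin{align*}
N_1(w)&=\{t\in U:\ |\near_t(w)-\theta_t|\le 2/g\},\\
N_2(w)&=\{t\in U:\ |\far_t(w)-\varphi_t|\le 2/g^2\}.
\end{align*}
The table is \emph{good} for $U$ if every weighting $w$ with $\far_{F(U)}(w)\le4$ satisfies
\begin{equation}\label{eq:good}
|N_1(w)|\le36k/g\qquad\text{and}\qquad|N_2(w)|\le36k/g^2 .
\end{equation}
Otherwise it is \emph{bad} for $U$. We do not need one table that is good for all families. It is enough that each family has few bad tables.

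\begin{lemma}\label{lem:tables}
Let $B=\lceil k\log|\cT|\rceil+1$ and $M=kB+1$. Then $\log M=O(g\log^2g)$, and there is a list of $M$ tables such that, for each family $U$, at most $B$ of them are bad for $U$.
\end{lemma}

The proof rests on the following claim, which is proved in Appendix~\ref{app}.

\begin{claim}\label{cl:random}
Let $U$ be a family, let $S,\gamma>0$, and let $P\subseteq[0,S]^U$ be a finite set with
\[
\lceil (S/\gamma)^2\ln(2k)\rceil\cdot\log|P|\le\gamma k .
\]
Let $(\theta_t)_{t\in U}$ be independent and uniform in $[1,2]$. With probability at least $1-2^{-35\gamma k}$, every $v$ in the convex hull of $P$ has at most $36\gamma k$ coordinates $t$ with $|v_t-\theta_t|\le2\gamma$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
We have $\log M=O(\log V)=O(A\log k)=O(g\log^2g)$. Choose all thresholds of all tables independently and uniformly. Fix a family $U$ with child $F$, and consider the weightings $w$ with $\far_F(w)\le4$.

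At most $k^2$ names have age $1$ in some tree of $U$. By \eqref{eq:age} and \eqref{eq:mass}, their total weight is at most $16g^2$. So $(\near_t(w))_{t\in U}$ lies in the convex hull of a fixed set of at most $k^2+1$ vectors in $[0,16g^2]^U$. Claim~\ref{cl:random} applies with $\gamma=1/g$, because the left side of its hypothesis is $O(g^6\log^2g)$ and the right side is at least $g^6\log^4g$.

Next, write
\[
\far_t(w)=\sum_a\frac{2^{-\age_F(a)}w(a)}{4g^2}\cdot\Bigl(4\cdot2^{\age_F(a)-\age_t(a)}\Bigr).
\]
The first factors sum to at most $1$. The second factors lie in $[0,8]$ by \eqref{eq:age}. All but at most $(k+1)k^A$ names have age $A$ in $F$ and in every tree of $U$, and all names of this kind give the same vector of second factors. So $(\far_t(w))_{t\in U}$ lies in the convex hull of a fixed set of at most $k^{A+2}$ vectors in $[0,8]^U$, one of which is zero. Claim~\ref{cl:random} applies to the thresholds $\varphi_t$ with $\gamma=1/g^2$. This time the left side is $O(g^5\log^3g)$ and the right side is at least $g^5\log^4g$.

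Thus a given table is bad for $U$ with probability $p\le2^{-g^5}\le1/(2M)$. The probability that at least $B$ tables are bad for $U$ is at most $(Mp)^B\le2^{-B}<|\cT|^{-k}$. There are at most $|\cT|^k$ families, so a union bound finishes the proof.
\end{proof}

\subsection{Descriptions}

Fix a table throughout this subsection. The \emph{debt} of a tree measures how far it is above its thresholds:
\[
\debt_t(w)=\frac{g^2}{k}\bigl(\near_t(w)-\theta_t\bigr)_++\frac{g^4}{k}\bigl(\far_t(w)-\varphi_t-g^{-2}\bigr)_+ .
\]
For any two weightings $w$ and $u$,
\begin{equation}\label{eq:debt}
\debt_t(w+u)\le\debt_t(w)+\frac{3g^2}{k}\sum_a2^{-\age_t(a)}u(a).
\end{equation}

We will split a weighting as $w=w'+w''$, where the \emph{light part} $w'$ has mass at most $16g^2$ and $w''$ is the \emph{heavy part}. Light weight on old ancestors has little effect, and we will be able to ignore it. Put
\[
\tfar_t(w',w'')=\far_t(w'')+g^{-2}\sum_{a:\ \age_t(a)\le A_0}2^{-\age_t(a)}\,w'(a).
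\]
The omitted terms sum to at most $16\cdot2^{-A_0}\le g^{-2}$, so
\begin{equation}\label{eq:trunc}
\far_t(w)-g^{-2}\le\tfar_t(w',w'')\le\far_t(w).
\end{equation}
The pair $(w',w'')$ \emph{fires} at $t$ if $\near_t(w)\ge\theta_t$ or $\tfar_t(w',w'')\ge\varphi_t$. By \eqref{eq:trunc}, a tree at which the pair does not fire has no debt.

\begin{definition}
A \emph{description} of a map $f:\cT\to\{0,1\}$ is a pair of weightings $(w',w'')$, with sum $w$, that satisfies the following.
\begin{enumerate}
\item[(D1)] The weighting $w'$ is supported on at most $120k/g$ names, and $w''$ on at most $80k/g^2$ names. Moreover $|w'|\le16g^2$ and $|w|\le4g^22^A$.
\item[(D2)] For all but at most $120k/g$ trees $t$, we have $f(t)=1$ if and only if the pair fires at $t$.
\item[(D3)] If $f(t)=1$, then $\near_t(w)\ge\theta_t$ or $\far_t(w)\ge\varphi_t$.
\item[(D4)] For every name $a$,
\[
\sum_{t:\ f(t)=0,\ \name(t)=a}\debt_t(w)\le w(a).
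\]
\end{enumerate}
The map $f$ is \emph{admissible} if it has a description. Its \emph{rank} is the largest value of $\lfloor|w|\rfloor$ over its descriptions.
\end{definition}

The rank is well defined by (D1). The zero map is admissible, with $w'=w''=0$. We first show that admissible maps have few restrictions.

\begin{lemma}\label{lem:count}
The admissible maps have at most $2^{O(g^6\log^6g)}$ different restrictions to a family $U$.
\end{lemma}

\begin{proof}
Let $J'=\lfloor120k/g\rfloor$ and $J''=\lfloor80k/g^2\rfloor$. We count the subsets of $U$ on which a pair satisfying (D1) can fire.

A name in the support of $w'$ matters only if it has age at most $A_0$ in some tree of $U$. There are at most $k^{A_0+2}$ such names. A name $a$ in the support of $w''$ matters only through the vector $(\age_t(a))_{t\in U}$, which takes at most $k^{A+2}$ values. Allowing repetitions and zero weights, there are therefore at most $k^{(A_0+2)J'+(A+2)J''}$ choices for the two supports.

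Once they are chosen, firing on $U$ is determined by at most $2k$ affine inequalities in $J'+J''$ real variables. By the Sauer--Shelah lemma for halfspaces, these have at most $(2k+1)^{J'+J''+1}$ truth patterns. Finally, there are at most $(k+1)^{J'}$ choices for the exceptional trees of (D2) within $U$. The logarithm of the product of these three bounds is
\[
O(J'A_0\log k+J''A\log k)=O\bigl((k/g)\log^2g\bigr)=O(g^6\log^6g).\qedhere
\]
\end{proof}

The next lemma is the heart of the construction.

\begin{lemma}\label{lem:improve}
Suppose that the table is good for the family $U$, and let $F=F(U)$. Let $f$ be an admissible map with $f(F)=0$. Then there is an admissible map $f^*$ with $f^*|U=f|U$ such that either
\begin{enumerate}
\item[(a)] $f^*$ has larger rank than $f$, or
\item[(b)] $f^*$ has the same rank as $f$ and takes the value $1$ on more trees.
\end{enumerate}
\end{lemma}

\begin{proof}
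Take a description of $f$ that attains its rank, and let $w_0$ be the sum of its two parts. If this description fires at $F$, change $f(F)$ to $1$. The same pair describes the new map, so (a) or (b) holds. From now on assume that it does not fire at $F$. Then
\begin{equation}\label{eq:start}
\near_F(w_0)<2\qquad\text{and}\qquad\far_F(w_0)<3 .
\end{equation}
Let $U_0$ and $U_1$ be the sets of trees of $U$ on which $f$ is $0$ and $1$, respectively. We first add weight, then make the weighting sparse, and then define $f^*$.

\paragraph{Adding weight.}
Consider the weightings $w\ge w_0$ such that $\near_F(w)\le3$, $\far_F(w)\le4$, and
\begin{equation}\label{eq:paid}
\sum_{t\in U_0:\ \name(t)=a}\debt_t(w)\le w(a)\qquad\text{for every name }a.
\end{equation}
They form a compact set, which contains $w_0$ by (D4) and \eqref{eq:start}. Let $w_1$ be a member of largest mass, and put
\[
Z_1=\{t\in U_0:\near_t(w_1)\ge\theta_t\},\qquad
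Z_2=\{t\in U_0:\far_t(w_1)\ge\varphi_t+g^{-2}\}.
\]
The names of the trees in $U$ have age $1$ in $F$. Summing \eqref{eq:paid} over these names gives
\[
\sum_{t\in U_0}\debt_t(w_1)\le\near_F(w_1)\le3 .
\]
A tree in $Z_1\setminus N_1(w_1)$ has debt at least $2g/k$. A tree in $Z_2\setminus N_2(w_1)$ has debt at least $g^2/k$. Together with \eqref{eq:good}, this gives
\begin{equation}\label{eq:Z}
|Z_1|\le38k/g\qquad\text{and}\qquad|Z_2|\le39k/g^2 .
\end{equation}

We claim that
\begin{equation}\label{eq:hot}
\near_F(w_1)=3\qquad\text{or}\qquad\far_F(w_1)=4 .
\end{equation}
Suppose not. Let $Z$ consist of $Z_1\cup Z_2$ together with an arbitrary tree of $U$, so that $1\le|Z|\le40k/g$. Take $z$ from Lemma~\ref{lem:perron}. For each $p\in Z$ add $\varepsilon z_p$ to the weight of $\name(p)$, where $\varepsilon>0$ is small. The two inequalities at $F$ continue to hold. A tree in $U_0\setminus Z$ is strictly below both levels at which debt begins, so its debt remains zero. By \eqref{eq:debt}, the debt of a tree $t\in Z$ increases by at most
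\[
\frac{3g^2}{k}\cdot\frac{6|Z|}{\ell}\cdot\varepsilon z_t\le\frac{720g}{\ell}\cdot\varepsilon z_t=\varepsilon z_t .
\]
This is the weight that was added to $\name(t)$ on behalf of $t$. Thus \eqref{eq:paid} still holds, which contradicts the maximality of $|w_1|$. This proves \eqref{eq:hot}.

We have $w_1\ge w_0$, and the coefficients of $\near_F$ and $\far_F$ are at most $1$. So \eqref{eq:start} and \eqref{eq:hot} imply
\begin{equation}\label{eq:gain}
|w_1|\ge|w_0|+1 .
\end{equation}

\paragraph{Making the weighting sparse.}
Let $b(a)$ be the left side of \eqref{eq:paid} for $w=w_1$. The weighting $b$ is supported on names of trees in $Z_1\cup Z_2$. Consider the following linear constraints on $w$.
\begin{enumerate}
\item[(i)] $w\ge b$.
\item[(ii)] The values $|w|$, $\near_F(w)$ and $\far_F(w)$ are the same as for $w_1$.
\item[(iii)] For each $t\in U_1$, one of the inequalities $\near_t(w)\ge\theta_t$ and $\far_t(w)\ge\varphi_t$, chosen so that $w_1$ satisfies it. There is such a choice by (D3) and $w_1\ge w_0$.
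\item[(iv)] For each $t\in U_0$, the two inequalities
\[
\near_t(w)\le\max\{\theta_t,\near_t(w_1)\},\qquad
\far_t(w)\le\max\{\varphi_t+g^{-2},\far_t(w_1)\}.
\]
\end{enumerate}
They define a bounded polytope that contains $w_1$. Let $w_2$ be a vertex of it, and put $E_1=Z_1\cup N_1(w_2)$ and $E_2=Z_2\cup N_2(w_2)$. Since $\far_F(w_2)\le4$, the bounds \eqref{eq:good} and \eqref{eq:Z} give
\[
|E_1|\le74k/g\qquad\text{and}\qquad|E_2|\le75k/g^2 .
\]
A constraint on $\near_t$ in (iii) or (iv) can be tight at $w_2$ only if $t\in E_1$. A constraint on $\far_t$ can be tight only if $t\in E_2$.

Form the matrix whose rows are the constraints in (ii)--(iv) that are tight at $w_2$, and whose columns are the names $a$ with $w_2(a)>b(a)$. Its columns are linearly independent because $w_2$ is a vertex. Hence the support of $w_2$ has size at most
\[
|Z_1|+|Z_2|+|E_1|+|E_2|+3\le120k/g .
\]
Let $w_2'$ be the part of $w_2$ on names of age at most $2$ in $F$, and let $w_2''=w_2-w_2'$. A name $a$ in the support of $w_2''$ has $b(a)=0$, so it indexes a column. Its coefficient in $\near_F$ is zero, and by \eqref{eq:age} so is its coefficient in $\near_t$ for every $t\in U$. These independent columns therefore vanish outside a common set of at most $|E_2|+2$ rows. So $w_2''$ is supported on at most $|E_2|+2\le80k/g^2$ names. Together with \eqref{eq:mass}, this proves (D1) for the pair $(w_2',w_2'')$.

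\paragraph{The new map.}
Let $f^*=f$ on $U$. For $t\notin U$, let $f^*(t)=1$ if and only if $(w_2',w_2'')$ fires at $t$. We check that this pair describes $f^*$.

For (D2), we show that every exceptional tree lies in $E_1\cup E_2$. Suppose that $t\in U_1$ and the pair does not fire at $t$. Then (iii) and \eqref{eq:trunc} give $\varphi_t\le\far_t(w_2)<\varphi_t+g^{-2}$, so $t\in N_2(w_2)$. Suppose next that $t\in U_0\setminus(Z_1\cup Z_2)$ and the pair fires at $t$. Then (iv) and \eqref{eq:trunc} give $\near_t(w_2)=\theta_t$ or $\varphi_t\le\far_t(w_2)\le\varphi_t+g^{-2}$, so $t\in N_1(w_2)\cup N_2(w_2)$.

Condition (D3) holds on $U$ by (iii), and outside $U$ by \eqref{eq:trunc}.

For (D4), recall that a tree $t\notin U$ with $f^*(t)=0$ has no debt. For $t\in U_0$, (iv) gives $\debt_t(w_2)\le\debt_t(w_1)$. So the sum in (D4) is at most $b(a)$, which is at most $w_2(a)$ by (i).

Thus $f^*$ is admissible. Since $|w_2|=|w_1|$, inequality \eqref{eq:gain} shows that (a) holds.
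\end{proof}

\subsection{The ordered class}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
Take the tables of Lemma~\ref{lem:tables}, indexed by $\alpha\in[M]$. The domain of $H$ consists of the pairs $(t,L)$, where $t\in\cT$, $L\subseteq[M]$ and $|L|\le B$. For each $\alpha$ and each map $f$ that is admissible for table $\alpha$, define the concept
\[
h_{\alpha,f}(t,L)=\begin{cases}1&\text{if }\alpha\in L,\\ f(t)&\text{otherwise.}\end{cases}
\]
List these concepts by decreasing rank of $f$ with respect to table $\alpha$. Within a rank, list them by decreasing $|f^{-1}(1)|$, and break the remaining ties arbitrarily. Put $\zero$ at the end of the list. The ordered class $H$ is obtained by keeping the first occurrence of each concept. In each cell, the first concept of $H$ is then the first entry of the list.

Let $W$ be a set of at most $k$ points. Both assertions pass to subsets, so we may assume that $W$ is nonempty. Let $U$ be the family of trees that occur in $W$. The restriction $h_{\alpha,f}|W$ is determined by $\alpha$ and $f|U$. So the first assertion follows from Lemma~\ref{lem:count} and the bound on $\log M$.

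For the second assertion, let $L^*$ be the set of indices of the tables that are bad for $U$. Then $x=(F(U),L^*)$ is a point of the domain. We show that every entry of the list that vanishes at $x$ is preceded by an entry in the same cell of $W$.

First consider the entry $\zero$. Since $M>kB$, some index $\alpha$ lies in none of the sets $L$ that occur in $W$. If $f$ is the zero map, then $h_{\alpha,f}$ vanishes on $W$ and precedes $\zero$.

Now consider an entry $h_{\alpha,f}$ with $h_{\alpha,f}(x)=0$. Then table $\alpha$ is good for $U$, and $f(F(U))=0$. Let $f^*$ be given by Lemma~\ref{lem:improve}. The entry $h_{\alpha,f^*}$ agrees with $h_{\alpha,f}$ on $W$ and precedes it.
\end{proof}

\section{Lower bounds for compression}\label{sec:lower}

Write the bound on $\Delta$ in Theorem~\ref{thm:gadget} as $\Delta\le \Gamma g^6\log^6g$, where $\Gamma$ is an absolute constant. Given a large $d$, take the largest $g$ with $2\Gamma g^6\log^6g\le d$. Then
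\begin{equation}\label{eq:param}
2\Delta\le d,\qquad 2\Delta<k,\qquad k\ge \beta\,d^{7/6}/\log^3d
\end{equation}
for an absolute constant $\beta>0$. We fix these parameters and the class $H$.

\subsection{From mistakes to indistinguishable pairs}

The target $\zero$ is trivial to reconstruct. We therefore replace each point by two points with opposite target labels.

\begin{lemma}\label{lem:pairs}
There are a finite set $Y$, a list $c_1,\dots,c_q$ of concepts on $Y$, and an entry $c^*$ of this list, such that every $W\subseteq Y$ with $|W|\le k$ satisfies the following.
\begin{enumerate}
\item The concepts $c_i$ have at most $2^{2\Delta}$ different restrictions to $W$.
\item There are $y^0,y^1\in Y$ with $c^*(y^0)=0$ and $c^*(y^1)=1$ and the following property. Whenever $c_i(y^0)\ne c_i(y^1)$ and $e\in\{0,1\}$, there is $j<i$ with
\[
c_j|W=c_i|W\qquad\text{and}\qquad c_j(y^0)=c_j(y^1)=e .
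\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=\dom(H)\times\{0,1\}$. For $h,h'\in H$ define
\[
c_{h,h'}(x,0)=h'(x),\qquad c_{h,h'}(x,1)=\max\{h'(x),\,1-h(x)\}.
\]
List these concepts in the lexicographic order of the pairs $(h,h')$, and let $c^*=c_{\zero,\zero}$.

Let $W'$ be the projection of $W$ to $\dom(H)$. The restriction $c_{h,h'}|W$ is determined by $h|W'$ and $h'|W'$, which proves the first assertion.

Apply Theorem~\ref{thm:gadget} to $W'$ to obtain a point $x$, and let $y^0=(x,0)$ and $y^1=(x,1)$. The concept $c_{h,h'}$ distinguishes these two points if and only if $h(x)=h'(x)=0$. In that case let $\hat h$ and $\hat h'$ be the representatives of the cells of $W'$ that contain $h$ and $h'$. They take the value $1$ at $x$, so they strictly precede $h$ and $h'$, respectively. Thus $c_{\hat h,h'}$ and $c_{h,\hat h'}$ precede $c_{h,h'}$, and they agree with it on $W$. The first is $0$ on both $y^0$ and $y^1$, and the second is $1$ on both.
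\end{proof}

Since $2\Delta<k$, the first assertion shows that no set of size $2\Delta+1$ is shattered, even if one more concept is added to the list. Hence
\begin{equation}\label{eq:vc}
\VCdim(\{c_1,\dots,c_q,\zero\})\le2\Delta\le d .
\end{equation}

\subsection{Arbitrary reconstruction maps}

A surjection $\sigma:[N]\to[q]$ is \emph{rigid} if $\min\sigma^{-1}(1)<\dots<\min\sigma^{-1}(q)$. Rigid surjections correspond to partitions of $[N]$ into $q$ blocks, and they are closed under composition.

\begin{theorem}[Dual Ramsey theorem, \citealp{GR}]\label{thm:GR}
For all positive integers $q$ and $r$ there is an $N$ with the following property. Suppose that the rigid surjections $[N]\to[a]$, for all $a\le q$, are colored with $r$ colors. Then there is a rigid surjection $\sigma:[N]\to[q]$ such that, for rigid surjections $\tau:[q]\to[a]$, the color of $\tau\circ\sigma$ depends only on $a$.
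\end{theorem}

The theorem is usually stated for one value of $a$. The version above follows by applying it to $a=1,\dots,q$ in turn. We use it to find a copy of our list inside $P_N$ on which the reconstruction map can see only which patterns occur and in what order they first occur.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $Y$, $c_1,\dots,c_q$ and $c^*$ from Lemma~\ref{lem:pairs}, and let $m=|Y|$. We view the points of $P_N$ as maps $[N]\to\{0,1\}$. Let $\rho$ be a reconstruction map with side information in $I$. Color a rigid surjection $\pi:[N]\to[a]$, where $a\le q$, by the array of all the bits
\[
\rho\bigl((u_1\circ\pi,e_1),\dots,(u_j\circ\pi,e_j);\ \iota\bigr)(u\circ\pi).
\]
Here $0\le j\le k$, the maps $u_1,\dots,u_j,u$ range over $\{0,1\}^{[a]}$, the labels $e_1,\dots,e_j$ range over $\{0,1\}$, and $\iota\in I$. The number of colors is bounded in terms of $q$, $k$ and $|I|$. So we can choose $N$ by Theorem~\ref{thm:GR}, independently of $\rho$. Let $\sigma:[N]\to[q]$ be the resulting rigid surjection.

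For $y\in Y$ define the point $v_y$ by $v_y(i)=c_{\sigma(i)}(y)$. The restrictions of the concepts of $P_N$ to these points are exactly the maps $v_y\mapsto c_i(y)$, for $i\in[q]$. Therefore $s(v_y)=c^*(y)$ defines a sample of $P_N$ with at most $m$ points. By \eqref{eq:vc}, its local dimension is at most $d$.

Suppose that the scheme keeps the examples at $v_{y_1},\dots,v_{y_j}$, where $j\le k$, with side information $\iota$. Let $y^0,y^1$ be given by Lemma~\ref{lem:pairs} for $W=\{y_1,\dots,y_j\}$. For $e\in\{0,1\}$ consider the sequence of patterns
\[
p^e_i=\bigl(c_i(y_1),\dots,c_i(y_j),c_i(y^e)\bigr),\qquad i=1,\dots,q .
\]
If $p^0_i\ne p^1_i$, then by Lemma~\ref{lem:pairs} each of these two patterns has already occurred in both sequences. Hence the two sequences have the same distinct patterns, and these first occur in the same order. Denote them, in this order, by $r_1,\dots,r_a$.

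Define $\tau_e:[q]\to[a]$ by $p^e_i=r_{\tau_e(i)}$. Both $\tau_0$ and $\tau_1$ are rigid surjections. Define $u_1,\dots,u_j,u$ by $r_z=(u_1(z),\dots,u_j(z),u(z))$ for $z\in[a]$. For both values of $e$ we then have
\[
v_{y_1}=u_1\circ\tau_e\circ\sigma,\quad\dots,\quad v_{y_j}=u_j\circ\tau_e\circ\sigma,\qquad v_{y^e}=u\circ\tau_e\circ\sigma .
\]
The surjections $\tau_0\circ\sigma$ and $\tau_1\circ\sigma$ have the same color. So the reconstructed hypothesis takes the same value at $v_{y^0}$ and at $v_{y^1}$. These points have opposite labels in $s$, which is a contradiction. The scheme therefore keeps more than $k$ examples, and \eqref{eq:param} completes the proof.
\end{proof}

\subsection{Arbitrary orders}

To defeat every order, we glue together many copies of the list, so sparsely that the VC dimension stays at most $d$.

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
We first find a set $\cE$ of $q$-tuples of distinct elements of some $[n]$ with two properties: any two tuples share at most one element, and for every linear order on $[n]$ some tuple is increasing. We follow \citet{NR}. A maximal collection of $q$-subsets of $[n]$ with pairwise intersections of size at most one has at least
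\[
\binom nq\Big/\left(\binom q2\binom{n-2}{q-2}\right)\ge n^2/q^4
\]
members. Order each member independently and uniformly at random. The probability that the second property fails is at most $n!\,(1-1/q!)^{n^2/q^4}$, which is less than $1$ for large $n$.

The domain of $C$ is $\cE\times Y$. For each $v\in[n]$ there is a concept $f_v$. For a tuple $E=(E_1,\dots,E_q)\in\cE$ it is defined by
\[
f_v(E,y)=\begin{cases}c_i(y)&\text{if }v=E_i,\\ 0&\text{if $v$ does not occur in $E$.}\end{cases}
\]
A shattered set inside a single block $\{E\}\times Y$ has size at most $d$ by \eqref{eq:vc}. At most one concept takes the value $1$ on two given points from different blocks. So a shattered set that meets two blocks has size at most $2$. Hence $\VCdim(C)\le d$.

A linear order on $C$ induces one on $[n]$, where ties between equal concepts are broken arbitrarily. Let $E$ be an increasing tuple, and let $s$ be the sample on $\{E\}\times Y$ given by $c^*$. Identify this block with $Y$. Let $W\subseteq\dom(s)$ have at most $k$ points, and take $y^0,y^1$ from Lemma~\ref{lem:pairs}.

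A concept of $C$ that distinguishes $y^0$ from $y^1$ equals $f_{E_i}$ for some $i$. By the lemma, some $f_{E_j}$ with $j<i$ lies in the same cell of $W$ and does not distinguish them. This is a different and earlier concept, so $f_{E_i}\notin\Rep(W)$. Thus every representative of $W$ takes the same value at $y^0$ and $y^1$, and so does every Boolean combination of representatives. These two points have opposite labels in~$s$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For extremal classes, every sample can be compressed to its local dimension \citep{MW}. We have shown that for general classes this fails by a polynomial factor, for every reconstruction map. The proof uses only that the restriction of the class to the sample is one fixed class of small VC dimension, which the reconstruction map is unable to exploit.

We have not decided the conjecture of \citet{FW}. To refute it along these lines, one would replace $P_N$ by a class of small VC dimension that still contains enough overlapping copies of the list in Lemma~\ref{lem:pairs}. The class in Theorem~\ref{thm:orders} does not suffice, since there a single example identifies its copy. \citet{HSproper} hide a target from $k$ examples while keeping the VC dimension at $O(\log k)$. Their argument uses the fact that each concept makes at most one mistake on the sample, and our concepts make many.

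A proof of the conjecture, on the other hand, must use that sets outside the sample are not shattered. The scheme of \citet{ZRL} uses such information, through a packing bound on the whole domain.

Finally, it remains to determine the optimal exponent for local compression. We know only that it lies between $7/6$ and $2$.

\appendix

\section{Proof of Claim~\ref{cl:random}}\label{app}

We use Maurey's sampling argument. Let $r=\lceil(S/\gamma)^2\ln(2k)\rceil$, and let $P^{(r)}$ be the set of averages of $r$ elements of $P$, with repetitions allowed. By assumption, $|P^{(r)}|\le|P|^r\le2^{\gamma k}$.

Every $v$ in the convex hull of $P$ is the mean of a distribution on $P$. By Hoeffding's inequality, the average of $r$ independent draws from this distribution differs from $v$ by more than $\gamma$ in a given coordinate with probability at most $2\exp(-2r\gamma^2/S^2)\le1/(2k^2)$. There are at most $k$ coordinates. So some $\bar v\in P^{(r)}$ is within $\gamma$ of $v$ in every coordinate.

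Now fix $\bar v\in P^{(r)}$, and let $X$ be the number of $t\in U$ with $|\bar v_t-\theta_t|\le3\gamma$. Then $X$ is a sum of independent indicators, and $\mathbb{E}X\le6\gamma k$. The Chernoff bound gives $\Pr[X\ge R]\le2^{-R}$ for all $R\ge6\,\mathbb{E}X$, so $\Pr[X\ge36\gamma k]\le2^{-36\gamma k}$.

By a union bound, with probability at least $1-2^{-35\gamma k}$ we have $X<36\gamma k$ for all $\bar v\in P^{(r)}$ simultaneously. If $\bar v$ approximates $v$ as above, then $|v_t-\theta_t|\le2\gamma$ implies $|\bar v_t-\theta_t|\le3\gamma$. The claim follows. \qed

\end{document}
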